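\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{How Well Can Linear Deterministic Models Approximate Gaussian Half-Duplex Relay Networks?}
\author{Claude}
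\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schedules for Gaussian half-duplex relay networks are often designed on a linear deterministic model. This paper studies how accurate such a model can be for $n$ interconnected single-antenna relays. The model may be chosen after all the gains are known, over any finite field or even over finite abelian groups, provided that it adds no links. Its gap is the largest error that it makes in the approximate rate of a schedule. When at most one relay transmits at a time, an explicit binary model has a gap of $O(\log n)$ bits. When up to $k$ relays transmit at a time, for any fixed $k\ge2$, the best worst-case gap is finite, but equals $2^{\Theta(n^2)}$ bits. For unrestricted schedules it lies between $2^{n^2/25-O(n)}$ and $2^{O(n^2\log n)}$. Finally, no rule that turns each nonzero gain separately into a linear map approximates the capacity within a bounded gap, already with five relays.
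\end{abstract}

\section{Introduction}

A network of $n$ half-duplex relays has $2^n$ receive/transmit states, and a \emph{schedule} divides the time among them. Some $n+1$ states always attain the approximate capacity~\cite{CTK}, but identifying them is difficult. A standard simplification replaces the Gaussian network by the binary \emph{shift model} of Avestimehr, Diggavi and Tse~\cite{ADT}, in which every cut value is the rank of a matrix.

Jain, Cardone and Mohajer~\cite{JCM} took this route for interconnected relays. They found conditions under which an energy-efficient schedule, with at most one relay transmitting at a time, is optimal in the shift model. To return to the Gaussian network, they use the statement that the two capacities differ by $O(n)$ bits. Their theorem on the shift model does not depend on that statement. The statement itself, however, fails for three interconnected relays (Example~1). This raises a basic question: can a better linear model do the job, and with what gap?

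We show that the answer changes abruptly at the boundary of the energy-efficient schedules of~\cite{JCM}. We allow any deterministic model whose links are homomorphisms between finite abelian groups, and which has no link that the Gaussian network lacks. The model may depend on all the gains, and it is asked to predict the approximate rate of every schedule in a given class.
\begin{itemize}
\item If at most \emph{one} relay transmits at a time, then binary Toeplitz matrices give a gap of at most $5\log(n+2)+3$ bits.
\item If \emph{two} relays may transmit together, then there are networks for which every model has a gap of at least $2^{n^2/25-O(n)}$ bits.
\item If at most $k$ relays transmit at a time, then every network has a model over a large finite field with a gap of at most $(k+1)^{n^2+O(n)}$ bits, whatever the gains are.
\end{itemize}
The case $k=n$ of the last statement says that every Gaussian network is within a bounded distance of a linear finite-field network, on all cuts and states at once. The second statement says that the bound cannot be $O(n)$, or even $2^{O(n)}$. We also prove that a bounded gap is impossible if the model is built one link at a time, as the shift model is.

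\smallskip
\noindent{\bf Related Work.}
The shift model is known to miss the Gaussian capacity by an unbounded amount. This was shown for MIMO channels in~\cite[Sec.~II-E]{ADT} and for relay networks by Anand and Kumar~\cite{AK}, who also argue informally against quantizing the gains over a larger field. Both works recover a bounded gap by giving up linearity, through the truncated model and the discrete superposition model, respectively. Their counterexamples concern one particular way of choosing the matrices, and do not exclude other choices. Binary lower-triangular Toeplitz links were used by Niesen and Maddah-Ali~\cite{NM} for the X-channel.

Our proofs adapt ideas from several areas. The case of one transmitting relay rests on the approximation of distances by trees~\cite{Gromov} and on the relation between trees and $2\times2$ minors~\cite{SS}. The lower bound encodes arithmetic in rank conditions, in the manner of von Staudt. Repeated squaring was used in this way by Goodman, Pollack and Sturmfels~\cite{GPS}. Rank conditions that express division by two appear in network coding~\cite{DFZ}, and approximate matrix versions of such encodings appear in~\cite{KY}. The general upper bound is a quantitative form of the principle that logarithmic images of complex varieties are close to tropical varieties~\cite{Bergman,MS}; explicit estimates for hypersurfaces are given in~\cite{AKNR}. We derive the estimate that we need from Sombra's bound on resultants~\cite{Sombra}.

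\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} defines the networks, the models and the gap. Section~\ref{sec:main} states the two theorems, which are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Two lemmas and a corollary are proved in the appendices.

\section{Notation and System Model}
\label{sec:model}

\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$, and logarithms are in base two. The submatrix of $\mathbf{M}$ with rows $R$ and columns $T$ is $\mathbf{M}_{R,T}$. A \emph{minor} is the determinant of a square submatrix; this includes the empty minor, which equals $1$. We often omit the braces around a singleton. For an integer polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients.

A source $s$ communicates with a destination $d$ through the relays $[n]$. In state $\cS\subseteq[n]$, the source and the relays in $\cS$ transmit. Every node $i\in\{d\}\cup\cS^c$ receives
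\begin{equation}\label{eq:gauss}
Y_i=\sum_{j\in\{s\}\cup\cS}h_{ij}X_j+Z_i .
\end{equation}
The inputs have unit power, and the noises are independent $\mathcal{CN}(0,1)$. The gains $\bH=(h_{ij})$ are complex, with $h_{ds}=h_{ii}=0$. For receivers $R$ and transmitters $T$, let
\begin{equation}\label{eq:CB}
\phi(R,T)=\log\det\big(\mathbf{I}+\bH_{R,T}\bH_{R,T}^\dagger\big)=\log\sum_{\Delta}|\Delta|^2 ,
\end{equation}
where $\Delta$ runs over the $\binom{|R|+|T|}{|T|}$ minors of $\bH_{R,T}$. The second equality follows from the Cauchy--Binet formula.

An \emph{additive model} $\bG$ of $\bH$ consists of finite abelian groups $\cX_j$ and $\cY_i$, homomorphisms $G_{ij}:\cX_j\to\cY_i$, and an integer $L\ge1$. We require that $G_{ij}=0$ whenever $h_{ij}=0$. A listening node receives $\sum_{j\in\{s\}\cup\cS}G_{ij}X_j$, and one use of the model stands for $L$ uses of~\eqref{eq:gauss}. The counterpart of~\eqref{eq:CB} is
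\begin{equation}\label{eq:rho}
\rho(R,T)=\tfrac1L\log|\im\bG_{R,T}| .
\end{equation}
Both $\phi$ and $\rho$ are nondecreasing in $R$ and in $T$, and neither is affected by zero rows or columns.

The model is \emph{linear} if the $G_{ij}$ are matrices over a field $\FF_q$, in which case $\rho(R,T)=\frac{\log q}{L}\rank\bG_{R,T}$. It is \emph{Toeplitz} if, moreover, each $G_{ij}$ is a polynomial in the $\eta\times\eta$ down-shift matrix $\bD$. The shift model has $q=2$, $L=1$ and $G_{ij}=\bD^{\eta-\eta_{ij}}$, where $\eta_{ij}=\max\{0,\lceil\log|h_{ij}|^2\rceil\}$ and $\eta=\max\eta_{ij}$.

The value of a cut $\Omega\subseteq[n]$ in state $\cS$ is
\[
f^\Omega_\cS(\bH)=\phi\big(\{d\}\cup(\Omega^c\cap\cS^c),\,\{s\}\cup(\Omega\cap\cS)\big).
\]
A schedule $\bl$ is a probability distribution on the states. Its approximate rate and the approximate capacity are
\[
\sC_\bH(\bl)=\min_{\Omega}\sum_{\cS}\lambda_\cS f^\Omega_\cS(\bH),\qquad
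\sC_\bH=\max_{\bl}\sC_\bH(\bl).
\]
The Shannon capacity of~\eqref{eq:gauss} is within $O(n)$ bits of $\sC_\bH$~\cite{OD,CTKS}. We define $f^\Omega_\cS(\bG)$, $\sC_\bG(\bl)$ and $\sC_\bG$ in the same way, with $\rho$ in place of $\phi$.

\smallskip
\noindent{\bf Example 1.}
The following is the example of~\cite{AK}, adapted to three half-duplex relays. Let $h_{3s}=h_{d1}=h_{d2}=B$, $h_{1s}=h_{2s}=h_{13}=W>0$ and $h_{23}=\pm W$, with all other gains zero. By Proposition~\ref{prop:bottle} below, $\sC_\bH$ tends to $\phi(\{1,2\},\{s,3\})$ as $B\to\infty$. The limit is $\log(1+4W^2)$ for the plus sign and $2\log(1+2W^2)$ for the minus sign. The two networks have the same shift model, so its error is unbounded.\hfill$\diamond$

\smallskip
Matching the single number $\sC_\bH$ is of little use for scheduling, where one has to compare schedules. Call $\bl$ a \emph{$k$-schedule} if it only uses states with $|\cS|\le k$. We define
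\begin{align*}
\gap_k(\bH,\bG)&=\max_{k\text{-schedules }\bl}\big|\sC_\bH(\bl)-\sC_\bG(\bl)\big|,\\
\Gamma_k(n)&=\sup_{\bH}\ \inf_{\bG}\ \gap_k(\bH,\bG).
\end{align*}
Here $\bH$ ranges over the networks with $n$ relays, and $\bG$ over the additive models of $\bH$. We say that $\bG$ is \emph{$(k,\kappa)$-accurate} if $|f^\Omega_\cS(\bH)-f^\Omega_\cS(\bG)|\le\kappa$ for all $\Omega$ and all $\cS$ with $|\cS|\le k$. This implies $\gap_k(\bH,\bG)\le\kappa$.

\section{Main Result: A Threshold Between One and Two Transmitting Relays}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\gamma_n=5\log(n+2)+3$.
\begin{enumerate}
\item[(a)] Every network with $n$ relays has a $(1,\gamma_n)$-accurate binary Toeplitz model with $L=1$.
\item[(b)] Let $m\ge1$ and $n\ge5m+6$. There is a network $\bH$ with $n$ relays, whose nonzero gains are powers of two, such that every additive model $\bG$ of $\bH$ satisfies
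\[
\gap_2(\bH,\bG)\ge\frac{2^{m^2}}{16m^2}-6 .
\]
\item[(c)] Let $1\le k\le n$. Every network with $n$ relays has a $(k,\kappa)$-accurate Toeplitz model over some finite field and with some $L$, where $\kappa=(k+1)^{n^2+O(n)}$ and the implied constant is absolute. The characteristic of the field can be any prime above a bound that depends only on $n$.
\end{enumerate}
Consequently, $\Gamma_1(n)=O(\log n)$, whereas for $2\le k\le n$ and large $n$,
\[
2^{n^2/25-O(n)}\le\Gamma_k(n)\le(k+1)^{n^2+O(n)} .
\]
In particular, $\Gamma_k(n)=2^{\Theta(n^2)}$ for every fixed $k\ge2$.
\end{theorem}

The upper bounds use Toeplitz models, and the lower bound covers all additive models. Hence the same estimates hold for every class in between, including the class of linear models.

The models in (a) and (c) look at several gains together. Our second theorem concerns models that do not. A \emph{link-by-link rule} specifies, for each $B>0$, finite abelian groups $\cX$ and $\cY$, an integer $L$, and homomorphisms $\Psi_B(h):\cX\to\cY$ for $|h|\le B$, with $\Psi_B(0)=0$. A network with $\max|h_{ij}|=B$ is given the model $G_{ij}=\Psi_B(h_{ij})$. The shift model is such a rule. In general, $\Psi_B(h)$ may depend on the phase and on every digit of $h$, and the alphabets may change with $B$.

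\begin{theorem}\label{thm:local}
For every link-by-link rule, $|\sC_\bH-\sC_\bG|$ is unbounded over the networks with five relays whose nonzero gains are powers of two.
\end{theorem}

Part (a) of Theorem~\ref{thm:main} also restores a passage from the deterministic to the Gaussian network of the kind sought in~\cite{JCM}. The proof, in Appendix~\ref{app:cor}, reuses the submodularity argument of that paper.

\begin{cor}\label{cor}
Let $\bG$ be as in Theorem~\ref{thm:main}(a), and let $\bl^\star$ maximize $\sC_\bG(\bl)$ among $1$-schedules. If $\lambda^\star_\varnothing>0$, then $\sC_\bH(\bl^\star)\ge\sC_\bH-2(n+1)\gamma_n$.
\end{cor}

\begin{rem}
The lower bound is a worst-case statement, and its gains are doubly exponential in $n^2$ or larger. Part (c) is an existence result: we do not bound the field size or $L$. For unrestricted schedules, a factor $\log n$ remains between the two exponents. For $k=1$, the order $\log n$ is optimal among Toeplitz models (Remark~\ref{rem:tight}); we do not claim this for all additive models.
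\end{rem}

\subsection{Properties of $\phi$ and $\rho$}

We need two facts. The first gives a formula for Toeplitz models that resembles~\eqref{eq:CB}, with a maximum in place of the sum. For a field $\FF$, let $\FF((x^{-1}))$ be the field of series $\sum_{r\le r_0}c_rx^r$, with the usual degree and $\deg0=-\infty$.

\begin{prop}\label{prop:rank}
Let $\bg=(g_{ij})$ be a matrix over $\FF((x^{-1}))$ whose entries have degree at most $\eta$, where $\eta\ge1$. Let $G_{ij}=\sum_{r=1}^{\eta}g_{ij,r}\bD^{\eta-r}$, where $g_{ij,r}$ is the coefficient of $x^r$ in $g_{ij}$. Then $\rank\bG_{R,T}$ is the largest degree of a minor of $\bg_{R,T}$.
\end{prop}

\begin{proof}
Let $\mathcal{O}=\FF[[x^{-1}]]$. Read an input as the coefficients of $1,x^{-1},\dots,x^{1-\eta}$, and an output as those of $x^\eta,\dots,x$. Then $\bG_{R,T}$ represents multiplication by $\bg_{R,T}$, viewed as a map from $\mathcal{O}^{T}$ to $(\FF((x^{-1}))/\mathcal{O})^{R}$. Multiplying $\bg_{R,T}$ on either side by a matrix invertible over $\mathcal{O}$ changes neither the dimension of the image nor the largest degree of a minor. By the Smith normal form, we may therefore assume that $\bg_{R,T}$ is diagonal, with nonzero entries $x^{e_1},x^{e_2},\dots$. Both quantities then equal $\sum_a\max\{e_a,0\}$.
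\end{proof}

The second fact shows that a suitable schedule measures a single submatrix.

\begin{prop}\label{prop:bottle}
Consider a Gaussian network, with $\psi=\phi$, or an additive model, with $\psi=\rho$. Let $R\ne\varnothing$ and $T_0$ be disjoint sets of relays, and let $T=\{s\}\cup T_0$. Suppose that there is no link from $T$ to $d$, that $\psi(j,s)\ge b$ for $j\in T_0$, and that $\psi(d,i)\ge b$ for $i\in R$. Let $\bl$ give time $1-\epsilon$ to the state $T_0$ and time $\epsilon/|R|$ to each state $\{i\}$, $i\in R$. Then
\[
\min\big\{(1-\epsilon)\psi(R,T),\ \epsilon b/|R|\big\}\le\sC(\bl)\le\psi(R,T).
\]
If the relays outside $R\cup T_0$ have no links, then the upper bound holds for every schedule.
\end{prop}

\begin{proof}
The cut $[n]\setminus R$ gives both upper bounds. For the lower bound, take any cut $\Omega$. If some $j\in T_0$ is outside $\Omega$, then the link from $s$ to $j$ crosses the cut for a time $\epsilon$. If some $i\in R$ is in $\Omega$, then the link from $i$ to $d$ crosses it for a time $\epsilon/|R|$. Otherwise, the state $T_0$ contributes at least $(1-\epsilon)\psi(R,T)$.
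\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof1}

Section~\ref{sec:one} proves part (a). Part (b) takes two steps. Section~\ref{sec:matrix} constructs a matrix whose small submatrices no additive model can match, and Section~\ref{sec:sched} places it in a network where $2$-schedules measure these submatrices. Section~\ref{sec:upper} proves part (c). The bounds on $\Gamma_k(n)$ then follow by taking $m=\lfloor(n-6)/5\rfloor$, since $\gap_k$ is nondecreasing in $k$.

\subsection{A Binary Model for One Transmitting Relay}
\label{sec:one}

When only $s$ and relay $j$ transmit, the $2\times2$ minors are governed by the distances between the ratios $h_{ij}/h_{is}$. The next lemma, proved in Appendix~\ref{app:tree}, reproduces these distances over $\FF_2$.

\begin{lemma}\label{lem:tree}
Let $\beta\ge1$ be an integer, and let $Z\subset\mathbb{C}$ contain $0$ and have at most $2^\beta$ points. There is a map $\zeta:Z\to\FF_2[x,x^{-1}]$ with $\zeta(0)=0$ such that, for all $z\ne z'$ in $Z$,
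\[
-3\beta\le\deg\big(\zeta(z)-\zeta(z')\big)-\log|z-z'|^2\le\beta-1 .
\]
\end{lemma}

Let $\beta=\lceil\log(n+1)\rceil$. For each relay $j$, let $\zeta_j$ be the map of Lemma~\ref{lem:tree} for the set $\{0\}\cup\{h_{ij}/h_{is}:h_{is}\ne0\}$. Write $\langle h\rangle=x^{\lceil\log|h|^2\rceil}$ for $h\ne0$, and $\langle0\rangle=0$. Define
\[
g_{is}=\langle h_{is}\rangle,\qquad
g_{ij}=\begin{cases}\langle h_{is}\rangle\,\zeta_j(h_{ij}/h_{is}),&h_{is}\ne0,\\ \langle h_{ij}\rangle,&h_{is}=0.\end{cases}
\]
Zero gains give zero entries, so Proposition~\ref{prop:rank} turns $\bg$ into a binary Toeplitz model of $\bH$ with $L=1$.

Let $\Delta$ be a minor of $\bH$ with columns in $\{s,j\}$, and let $\Delta'$ be the corresponding minor of $\bg$. We claim that either both vanish, or
\begin{equation}\label{eq:minors}
-3\beta\le\deg\Delta'-\log|\Delta|^2\le\beta+1 .
\end{equation}
For single entries, this follows from the definition and from Lemma~\ref{lem:tree} with $z'=0$. Consider two rows $i,i'$ with nonzero source gains, and with ratios $z$ and $z'$. Then
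\[
\Delta=h_{is}h_{i's}(z'-z),\quad
\Delta'=\langle h_{is}\rangle\langle h_{i's}\rangle\big(\zeta_j(z')-\zeta_j(z)\big),
\]
and Lemma~\ref{lem:tree} applies again. If instead $h_{is}=0$, then $\Delta=\pm h_{ij}h_{i's}$ and $\Delta'=\langle h_{ij}\rangle\langle h_{i's}\rangle$. This proves the claim.

For $|\cS|\le1$, the sum~\eqref{eq:CB} that defines $f^\Omega_\cS(\bH)$ has at most $(n+2)^2$ terms. Hence $f^\Omega_\cS(\bH)$ exceeds $\max_\Delta\log|\Delta|^2$ by an amount between $0$ and $2\log(n+2)$. By~\eqref{eq:minors} and Proposition~\ref{prop:rank},
\[
|f^\Omega_\cS(\bH)-f^\Omega_\cS(\bG)|\le3\beta+2\log(n+2)\le\gamma_n .
\]
This proves part (a). Applying the construction to $\bH^T$, with $s$ and $d$ exchanged, gives the same accuracy for the states in which at most one relay listens.

\begin{rem}\label{rem:tight}
Let $h_{is}=1$ and let $h_{di}$ be very large for all $i$, with no links between relays. Suppose that a Toeplitz model has $\gap_1=\kappa$. Sharing the time equally between $\varnothing$ and $\{i\}$ shows that $\min\{\rho(i,s),\rho(d,i)\}\le1+2\kappa$. By Proposition~\ref{prop:rank}, the cut $\{i:\rho(d,i)\le1+2\kappa\}$ then has value at most $2+4\kappa$ in every state of the model. The uniform schedule on the states $\{i\}$ has $\sC_\bH(\bl)=\log n$. Thus $\kappa\ge(\log n-2)/5$.
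\end{rem}

\subsection{A Matrix That No Additive Model Can Match}
\label{sec:matrix}

With three transmitters, rank conditions can say that one gain ratio is $1/2$, and that another is the square of a previous one. Repeated squaring drives a Gaussian link down to the noise level. An additive model cannot follow, because a homomorphism has at least as large an image as any of its integer multiples.

Fix $m\ge1$, and set
\[
q_t=2^{2^t},\qquad W=q_{m^2},\qquad w=\log W^2=2^{m^2+1}.
\]
We define a matrix $\bA=(a_{ij})$ with rows $I$ and columns $\{s\}\cup J$, where $|I|=3m+4$ and $|J|=2m$. Column $s$ consists of ones.

Split $J$ into $m$ pairs, and $3m$ of the rows into $m$ triples. This gives an $m\times m$ array of $3\times2$ blocks. Number the blocks $t=0,\dots,m^2-1$, going down the first column of the array, up the second, and so on. Consecutive blocks then share either their rows or their columns. Block $t$ is
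\begin{equation}\label{eq:block}
\begin{bmatrix}1/q_t&1/q_t\\ 1&1/q_t\\ 1/q_t&1/q_{t+1}\end{bmatrix}.
\end{equation}
Let $j_1,j_2$ be the columns of block $0$. The four remaining rows are as follows on $J$. Row $i_0$ is all zeros, and row $i_1$ is all ones. Rows $i_2$ and $i_3$ have a one in column $j_1$ and $j_2$, respectively, and zeros elsewhere.

In this subsection, $\phi$ refers to the gains $W\bA$. Call $(R,T)$ a \emph{test pair} if $R\subseteq I$, $1\le|R|\le3$, $s\in T\subseteq\{s\}\cup J$ and $|T|\le3$. For a test pair, $\bA_{R,T}$ has at most $20$ minors, each of modulus at most $6$. Since $20\cdot6^2<2^{10}$, we get from~\eqref{eq:CB} that
\begin{align}
\phi(R,T)&\le rw+10&&\text{if }\rank\bA_{R,T}\le r,\label{eq:up}\\
\phi(R,T)&\ge rw&&\text{if some $r\times r$ minor is }\pm1,\label{eq:low}
\end{align}
where~\eqref{eq:low} refers to the minors of $\bA_{R,T}$.

\begin{prop}\label{prop:core}
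Let $G_{ij}:\cX_j\to\cY_i$, for $i\in I$ and $j\in\{s\}\cup J$, be homomorphisms of finite abelian groups, with $G_{ij}=0$ whenever $a_{ij}=0$. Define $\rho$ by~\eqref{eq:rho}. If $|\rho(R,T)-\phi(R,T)|\le\kappa$ for all test pairs, then $\kappa\ge2^{m^2}/(16m^2)-5$.
\end{prop}

\begin{proof}
Let $\delta=2\kappa+10$. We construct a decreasing sequence of subgroups $\cU$ of $\cX_s\times\prod_{j\in J}\cX_j$. The \emph{loss} of $\cU$ is $\frac1L\log[\cX_s:\pi(\cU)]$, where $\pi$ is the projection onto $\cX_s$. Passing to a subgroup of index at most $2^{L\delta}$ increases the loss by at most $\delta$.

For an integer vector $c$ indexed by $\{s\}\cup J$, say that row $i$ \emph{kills} $c$ if
\[
\sum_{j\in\{s\}\cup J}c_j\,G_{ij}\xi_j=0\qquad\text{for all }\xi\in\cU .
\]
The vectors killed by a row are closed under integer combinations, and they remain killed when $\cU$ shrinks. Let $\be_j$ denote the unit vectors. If $a_{ij}=0$, then row $i$ kills $\be_j$. An entry $a_{ij}=1/q$ with $j\in J$ is \emph{certified} if row $i$ kills $q\be_j-\be_s$. Our aim is to certify the entry $1/W$ at a small loss.

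\smallskip
\noindent$\bullet$ \emph{The initial subgroup.}
We start from
\[
\cU=\{\xi:G_{i_1j}\xi_j=G_{i_1s}\xi_s\text{ for all }j\in J\},
\]
so that the entries of row $i_1$ are certified. The group $\pi(\cU)$ is the intersection of the $2m$ groups $G_{i_1s}^{-1}(\im G_{i_1j})$. For the $j$th of these, the logarithm of the index, divided by $L$, is $\rho(i_1,\{s,j\})-\rho(i_1,j)$. The first term is at most $w+\delta$, by~\eqref{eq:up}. For the second, the image of a map with two columns is the sum of the images of the columns, and $G_{i_0j}=0$. Thus~\eqref{eq:up} and~\eqref{eq:low} give
\[
\rho(i_1,j)\ge\rho(\{i_0,i_1\},\{s,j\})-\rho(\{i_0,i_1\},s)\ge w-\delta .
\]
The initial loss is therefore at most $4m\delta$.

\smallskip
\noindent$\bullet$ \emph{One step.}
Let $(R,T)$ be a test pair with $|R|\le2$, such that $\bA_{R,T}$ has an $|R|\times|R|$ minor equal to $\pm1$. Suppose that $i\notin R$ and that $\bA_{i,T}$ is in the row space of $\bA_{R,T}$. Suppose also that $c$ is supported on $T$ and is killed by every row in $R$. We claim that row $i$ kills $c$ on a subgroup of $\cU$ of index at most $2^{L\delta}$.

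Indeed,~\eqref{eq:up} and~\eqref{eq:low} give $\rho(R\cup\{i\},T)-\rho(R,T)\le\delta$. Therefore
\begin{equation}\label{eq:kernel}
\big|\bG_{i,T}(\ker\bG_{R,T})\big|=\frac{|\im\bG_{R\cup\{i\},T}|}{|\im\bG_{R,T}|}\le2^{L\delta}.
\end{equation}
For $\xi\in\cU$, the vector $(c_j\xi_j)_{j\in T}$ lies in $\ker\bG_{R,T}$. So the homomorphism $\xi\mapsto\sum_jc_jG_{ij}\xi_j$ takes at most $2^{L\delta}$ values on $\cU$, and its kernel is the required subgroup. Replacing $\cU$ by this kernel is called a \emph{step}. A step adds at most $\delta$ to the loss, \emph{however large the entries of $c$ are}.

\smallskip
\noindent$\bullet$ \emph{Copying and multiplying.}
If $a_{ij}$ is certified and $a_{i'j}=a_{ij}$, then one step with $R=\{i\}$ and $T=\{s,j\}$ certifies $a_{i'j}$. We call this a \emph{column copy}.

Next, suppose that rows $i,i'$ and columns $j,j'\in J$ carry the entries
\[
\begin{bmatrix}1&1/q\\ 1/q'&1/(qq')\end{bmatrix},
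\]
and that the two entries in row $i$ are certified. Then rows $i$ and $i_0$ both kill $c=q\be_{j'}-\be_j$. On $T=\{s,j,j'\}$ these rows are $(1,1,1/q)$ and $(1,0,0)$. They have a $2\times2$ minor equal to $\pm1$, and row $i'$ is in their span. Hence one step makes row $i'$ kill $c$. If $a_{i'j}$ is also certified, then row $i'$ kills
\[
q'c+(q'\be_j-\be_s)=qq'\be_{j'}-\be_s ,
\]
so $a_{i'j'}$ is certified. We call this a \emph{product}. With $i=i_1$ and $q=1$, it passes a certificate between two equal entries of a row, which we call a \emph{row copy}.

\smallskip
\noindent$\bullet$ \emph{Certifying $1/2$.}
Two column copies from row $i_1$ certify $a_{i_2j_1}$ and $a_{i_3j_2}$. Rows $i_2$ and $i_3$ then both kill $\be_{j_1}+\be_{j_2}-\be_s$. On $\{s,j_1,j_2\}$ they are $(1,1,0)$ and $(1,0,1)$, and their average is the top row of block $0$. One step makes that row kill the same vector. One more step, with $R=\{i_0,i_1\}$, makes it kill $\be_{j_2}-\be_{j_1}$. It then kills $2\be_{j_1}-\be_s$. Thus four steps certify an entry $1/q_0$ of block $0$.

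\smallskip
\noindent$\bullet$ \emph{Passing through the blocks.}
Suppose that one entry $1/q_t$ of~\eqref{eq:block} is certified. Three copies certify the other three. A column copy from row $i_1$ certifies the entry $1$. A product in the last two rows then certifies $1/q_t^2=1/q_{t+1}$. Every row and every column of block $t+1$ contains an entry $1/q_{t+1}$, so one more copy reaches that block. After at most $6m^2+4$ steps in total, the entry $a_{ij}=1/W$ of the last block is certified. The loss is then at most $(6m^2+4m+4)\delta$.

\smallskip
\noindent$\bullet$ \emph{The last entry.}
For all $\xi$ in the final subgroup, $G_{is}\xi_s=WG_{ij}\xi_j\in\im G_{ij}$. Hence
\begin{equation}\label{eq:last}
\rho(i,s)\le\rho(i,j)+(6m^2+4m+4)\delta .
\end{equation}
Since $Wa_{ij}=1$, we have $\phi(\{i_0,i\},\{s,j\})=\log(3W^2+2)\le w+3$. Since $G_{i_0j}=0$, the equality in~\eqref{eq:kernel} gives
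\[
\rho(i,j)\le\rho(\{i_0,i\},\{s,j\})-\rho(i_0,\{s,j\})\le\delta .
\]
Also, $\rho(i,s)\ge w-\delta$ by~\eqref{eq:low}. Substituting in~\eqref{eq:last} yields $w\le(6m^2+4m+6)\delta\le16m^2\delta$, which is the claimed bound.
\end{proof}

\subsection{From Submatrices to Schedules}
\label{sec:sched}

The network $\bH$ has the $5m+6$ relays $I\cup J\cup\{u,v\}$; any further relays have no links. We set $h_{ij}=Wa_{ij}$ for $i\in I$ and $j\in\{s\}\cup J$. For all $i\in I$ and $j\in J$, we also set
\[
h_{js}=h_{di}=h_{uj}=h_{du}=h_{vs}=h_{iv}=B .
\]
All other gains are zero. Let $\epsilon=1/(4w+11)$ and $b=\log(1+B^2)$. We choose $B\ge W$ to be a power of two so large that
\begin{equation}\label{eq:B}
\epsilon(b-2w)/3>4w+10 .
\end{equation}
Let $\bG$ be an additive model of $\bH$, and let $\kappa=\gap_2(\bH,\bG)$. We may assume that $\kappa\le w$, since otherwise part (b) holds.

The relays $u$ and $v$ force the strong links to be strong in the model too. For $j\in J$, share the time equally between the states $\{j\}$ and $\{u\}$. Each link of the path $s,j,u,d$ is active half of the time, so $\sC_\bH(\bl)\ge b/2$. The cut $[n]\setminus\{j,u\}$ gives $\sC_\bG(\bl)\le\rho(j,s)/2$. For $i\in I$, argue in the same way with the states $\{v\}$ and $\{i\}$, the path $s,v,i,d$, and the cut $[n]$. We obtain
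\begin{equation}\label{eq:strong}
\rho(j,s)\ge b-2\kappa,\qquad\rho(d,i)\ge b-2\kappa .
\end{equation}

Now let $(R,T)$ be a test pair, and let $\bl$ be the schedule of Proposition~\ref{prop:bottle} with $T_0=T\setminus\{s\}$. It is a $2$-schedule. Since $\phi(R,T)\le3w+10$, that proposition and~\eqref{eq:B} give
\begin{equation}\label{eq:sandH}
\sC_\bH(\bl)\le\phi(R,T)\le\sC_\bH(\bl)+1 .
\end{equation}
In particular, $\sC_\bG(\bl)\le4w+10$. By~\eqref{eq:B} and~\eqref{eq:strong}, the minimum in Proposition~\ref{prop:bottle} for the model must be attained by its first term. As $1/(1-\epsilon)=1+1/(4w+10)$, we get
\begin{equation}\label{eq:sandG}
\sC_\bG(\bl)\le\rho(R,T)\le\sC_\bG(\bl)+1 .
\end{equation}
Hence $|\rho(R,T)-\phi(R,T)|\le\kappa+1$ for every test pair. Proposition~\ref{prop:core} now proves part (b).

\subsection{A Finite-Field Model for Any Number of Transmitters}
\label{sec:upper}

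By~\eqref{eq:CB} and Proposition~\ref{prop:rank}, we need a matrix of series whose minors have roughly the same sizes as those of $\bH$. For a prime $p$, let $\FF$ be an algebraically closed field of infinite transcendence degree over $\FF_p$. Let $\KK$ be the algebraic closure of $\FF((x^{-1}))$. The absolute value $|g|=p^{\deg g}$ extends uniquely to $\KK$, with residue field $\FF$ and nonzero values $p^{\mathbb{Q}}$. The next lemma, proved in Appendix~\ref{app:transfer}, moves a solution of polynomial inequalities from $\mathbb{C}$ to $\KK$.

\begin{lemma}\label{lem:transfer}
Let $F,P_1,\dots,P_M\in\mathbb{Z}[y_1,\dots,y_N]$ be nonzero, with $\deg P_l\le D$, $\deg F\le E$ and $1\le D\le E$. Suppose that $y_1^D,\dots,y_N^D$ are among the $P_l$. Let $\Sigma=\max\{\|F\|_1,1+\sum_l\|P_l\|_1\}$ and
\[
\tau=(N+1)ED^{N-1}\big(N\log(E+1)+2\log\Sigma\big).
\]
Let $p>2^\tau$ and $r_1,\dots,r_M\in p^{\mathbb{Q}}$. If some $y^\circ\in\mathbb{C}^N$ satisfies $F(y^\circ)=0$ and $|P_l(y^\circ)|\le r_l$ for all $l$, then some $y^\star\in\KK^N$ satisfies $F(y^\star)=0$ and $|P_l(y^\star)|\le2^\tau r_l$ for all $l$.
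\end{lemma}

Replace the nonzero gains of $\bH$ by variables $y_1,\dots,y_{N-1}$, so that $N-1\le n^2+n$. Let $D=k+1$. Let $\mathcal{P}$ be the list of the minors of sizes $1,\dots,D$ of this symbolic matrix that are not identically zero. It has at most $\nu=4^{n+1}$ members, and each satisfies $\|P\|_1\le D!$.

The lemma only gives upper bounds. We obtain lower bounds from one extra variable $y_N$. Let $\Pi$ be the product of those $P\in\mathcal{P}$ with $|P(\bH)|\ge1$, and set
\[
F=y_N\Pi-1,\qquad y^\circ=\big(\bH,\,1/\Pi(\bH)\big).
\]
Take for the $P_l$ the members of $\mathcal{P}$ and the powers $y_1^D,\dots,y_N^D$, and take $E=D\nu+1$. Both $E$ and $\log\Sigma$ are $2^{O(n)}$, so
\[
\tau\le2^{O(n)}(k+1)^{n^2+n}.
\]
Let $p>2^\tau$. Choose $r_l\in p^{\mathbb{Q}}$ between $v_l$ and $2v_l$, where $v_l=|\Pi(\bH)|^{-D}$ for the polynomial $y_N^D$, and $v_l=\max\{1,|P_l(y^\circ)|\}$ for all the others.

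Lemma~\ref{lem:transfer} gives a matrix $\bg$ over $\KK$, which is zero wherever $\bH$ is zero, such that
\begin{align*}
|P(\bg)|&\le2^{\tau+1}\max\{1,|P(\bH)|\}\quad\text{for }P\in\mathcal{P},\\
|\Pi(\bg)|&=1/|y_N^\star|\ge2^{-(\tau+1)}|\Pi(\bH)| .
\end{align*}
Fix a factor $P$ of $\Pi$. Dividing the second inequality by the first for all the other factors gives $|P(\bg)|\ge2^{-\nu(\tau+1)}|P(\bH)|$. Recall that the empty minor equals $1$. For $|T|\le k+1$, it follows that the largest values of $\log|\Delta|^2$ over the minors of $\bH_{R,T}$ and over those of $\bg_{R,T}$ differ by at most $2\nu(\tau+1)$.

It remains to pass to a finite field. The entries of $\bg$ lie in a finite extension of $\FF((x^{-1}))$. Since $\FF$ is algebraically closed, this extension is $\FF((z^{-1}))$ for some $z$ with $|z|=p^{1/e}$, where $e$ is a positive integer. By adjoining $\sqrt z$, we may assume that $e$ is even. Proposition~\ref{prop:rank}, in the variable $z$, gives Toeplitz matrices over $\FF$ with
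\[
\frac{2\log p}{e}\rank\bG_{R,T}=\max_{\text{minors }\Delta\text{ of }\bg_{R,T}}\log|\Delta|^2 .
\]
Consider the $\FF_p$-algebra generated by the scalar entries of $\bG$ and by the inverses of its nonzero minors. By the Nullstellensatz, its quotient by a maximal ideal is a finite field $\FF_{p^a}$. The quotient map preserves the Toeplitz form, the zero blocks and the rank of every submatrix. With $L=ae/2$, the left side above is then $\rho(R,T)$.

Finally, the sum~\eqref{eq:CB} for a cut has at most $2^{n+2}$ terms. The model is therefore $(k,\kappa)$-accurate with
\[
\kappa=2\nu(\tau+1)+n+2\le(k+1)^{n^2+O(n)} .
\]
This proves part (c), and with it Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:local}}
\label{sec:proof2}

Proposition~\ref{prop:core} uses only small submatrices, and a link-by-link rule must treat an entry in the same way in all of them.

Suppose that a rule satisfies $|\sC_\bH-\sC_\bG|\le\kappa$ for all the networks in the statement. Choose $m$ with $2^{m^2}/(16m^2)-6>\kappa$. Take $\bA$, $W$, $w$, $\epsilon$, $B$ and $b$ as in Sections~\ref{sec:matrix} and~\ref{sec:sched}. Then $\kappa\le w$.

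First consider the network whose only links are $h_{1s}=h_{d1}=B$. It has $\sC_\bH=b/2$ and $\sC_\bG=\frac1{2L}\log|\im\Psi_B(B)|$. Hence $\frac1L\log|\im\Psi_B(B)|\ge b-2\kappa$, which takes the place of~\eqref{eq:strong}.

Next, let $(R,T)$ be a test pair. In the network of Section~\ref{sec:sched}, keep only the relays in $R\cup(T\setminus\{s\})$, and add relays without links to reach five. The largest gain is still $B$. The upper bound of Proposition~\ref{prop:bottle} now holds for every schedule. Therefore the argument for~\eqref{eq:sandH} and~\eqref{eq:sandG} applies with $\sC_\bH$ and $\sC_\bG$ in place of $\sC_\bH(\bl)$ and $\sC_\bG(\bl)$.

Thus the single family $G_{ij}=\Psi_B(Wa_{ij})$ satisfies $|\rho(R,T)-\phi(R,T)|\le\kappa+1$ for all test pairs. This contradicts Proposition~\ref{prop:core} and proves Theorem~\ref{thm:local}.

\appendices

\section{Proof of Lemma~\ref{lem:tree}}
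\label{app:tree}

We use single-linkage clustering. For each integer $\ell$, join $z$ and $z'$ at level $\ell$ if $|z-z'|^2\le2^{\beta\ell}$. Label the connected components at level $\ell$ with distinct polynomials in $\FF_2[x]$ of degree less than $\beta$, giving the label $0$ to the component of the point $0$. Let $c_\ell(z)$ be the label of the component of $z$. Choose a level $\ell_0$ at which all components are singletons, and set
\[
\zeta(z)=\sum_{\ell\ge\ell_0}c_\ell(z)\,x^{\beta\ell}.
\]
The sum is finite, because high levels have a single component. Clearly $\zeta(0)=0$.

For $z\ne z'$, let $\ell$ be the highest level at which they lie in different components. Then $\deg(\zeta(z)-\zeta(z'))$ is between $\beta\ell$ and $\beta\ell+\beta-1$. The two points are not joined at level $\ell$, and they are connected at level $\ell+1$ by a path with fewer than $2^\beta$ edges. Hence $\beta\ell<\log|z-z'|^2\le\beta\ell+3\beta$, and the lemma follows.

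\section{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

We use the following facts about the resultant of $N+1$ polynomials in $N$ variables, of degrees at most $d_0,\dots,d_N$. It is an integer polynomial in their coefficients, homogeneous of degree $\delta_i=\prod_{j\ne i}d_j$ in those of the $i$th polynomial. Over any algebraically closed field, it vanishes exactly when the homogenizations to degrees $d_0,\dots,d_N$ have a common projective zero~\cite{Jou}. By~\cite[Thm.~1.1]{Sombra}, its coefficients have modulus at most $\prod_i\binom{d_i+N}{N}^{\delta_i}$.

Introduce variables $\bU=(U_{il})$ and $t=(t_i)$, for $i\in[N]$ and $l\in[M]$. Let $\ell_i(y)=\sum_lU_{il}P_l(y)$, and let
\[
Q(\bU,t)=\sum_\alpha c_\alpha(\bU)\,t^\alpha
\]
be the resultant of $F,\ell_1-t_1,\dots,\ell_N-t_N$, for the degrees $E,D,\dots,D$. Here $\sum_i\delta_i\le\mu$, where $\mu=(N+1)ED^{N-1}$. Each of these $N+1$ polynomials has $\|\cdot\|_1\le\Sigma$ as a polynomial in $(y,\bU,t)$. Since $\|\cdot\|_1$ is submultiplicative, $\|Q\|_1\le((E+1)^N\Sigma)^\mu$. As $M\le\Sigma$, we get
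\begin{equation}\label{eq:height}
\|Q\|_1M^\mu\le2^\tau,\qquad\deg_tQ\le\mu .
\end{equation}
For $c\in\mathbb{Z}[\bU]$, let $\|c\|_r$ be the largest value at $U_{il}=1/r_l$ of a monomial that occurs in $c$, taken without its coefficient. Let $\|0\|_r=0$.

\smallskip
\noindent$\bullet$ \emph{An inequality from the complex solution.}
Suppose that $c_0\ne0$. By Cauchy's inequality, there is a complex $\bU$ with $|U_{il}|=1/r_l$ and $|c_0(\bU)|\ge\|c_0\|_r$. Put $t_i=\ell_i(y^\circ)$. Then $|t_i|\le M$ and $Q(\bU,t)=0$, so
\[
\|c_0\|_r\le\sum_{\alpha\ne0}\|c_\alpha\|_1\,\|c_\alpha\|_r\,M^{|\alpha|}.
\]
By~\eqref{eq:height}, there is an $\alpha\ne0$ with
\begin{equation}\label{eq:dom}
\|c_0\|_r\le2^\tau\|c_\alpha\|_r .
\end{equation}

\noindent$\bullet$ \emph{A generic choice over $\KK$.}
Let $\KK_0$ be the algebraic closure of $\FF_p(x)$ in $\KK$. Its residue field is $\overline{\FF}_p$. Choose $a_l\in\KK_0$ with $|a_l|=r_l$, and choose $\theta_{il}\in\FF$ algebraically independent over $\FF_p$. From now on, $U_{il}=\theta_{il}/a_l$.

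At this point $\bU$, the absolute value of a nonzero polynomial over $\KK_0$ equals that of its largest term. To see this, write it as a polynomial in the $\theta_{il}$, divide by a largest coefficient, and pass to the residue field. The result is a nonzero polynomial over $\overline{\FF}_p$ evaluated at the $\theta_{il}$, which cannot vanish. Since $p>\|Q\|_1$, no nonzero coefficient of $Q$ vanishes modulo $p$. Hence $|c_\alpha(\bU)|=\|c_\alpha\|_r$ for every $\alpha$.

The degree-$D$ parts of $\ell_1,\dots,\ell_N$ have no common nonzero root in $\KK^N$. Indeed, their resultant is a polynomial in $\bU$ that is nonzero modulo $p$, as the choice $\ell_i=y_i^D$ shows. So it does not vanish at our $\bU$.

\smallskip
\noindent$\bullet$ \emph{A small zero of $Q$.}
We claim that $Q(\bU,t)=0$ for some $t\in\KK^N$ with $\max_i|t_i|\le2^\tau$. If $c_0=0$, take $t=0$. Otherwise, take $\alpha$ from~\eqref{eq:dom}. As $\FF$ is infinite, there is an $\omega\in\FF^N$ at which the homogeneous part of $Q(\bU,\cdot)$ of degree $|\alpha|$ has absolute value at least $\|c_\alpha\|_r$. Write
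\[
Q(\bU,\sigma\omega)=c_0(\bU)\prod_j(1-\sigma/\sigma_j).
\]
Comparing the coefficients of $\sigma^{|\alpha|}$ gives $\|c_\alpha\|_r\le\|c_0\|_r\max_j|\sigma_j|^{-|\alpha|}$. By~\eqref{eq:dom}, some root satisfies $|\sigma_j|\le2^\tau$, and $t=\sigma_j\omega$ proves the claim.

The resultant vanishes at $(\bU,t)$, and there is no common zero at infinity. Hence there is a $y^\star\in\KK^N$ with $F(y^\star)=0$ and $\ell_i(y^\star)=t_i$ for all $i$.

\smallskip
\noindent$\bullet$ \emph{Bounding each $P_l(y^\star)$.}
Let $b_l=P_l(y^\star)/a_l$, and let $l_0$ maximize $|b_l|$. Suppose that $|b_{l_0}|>2^\tau$. Divide the equations $\sum_l\theta_{il}b_l=t_i$ by $b_{l_0}$, and pass to the residue field. With $\bar b_l$ denoting the residue of $b_l/b_{l_0}$, we obtain
\begin{equation}\label{eq:theta}
\theta_{il_0}=-\sum_{l\ne l_0}\theta_{il}\,\bar b_l,\qquad i\in[N].
\end{equation}
The polynomial $F$ is nonzero modulo $p$, because $p>\Sigma$, and $F(y^\star)=0$. So $\KK_0(y^\star)$ has transcendence degree at most $N-1$ over $\KK_0$. Elements with algebraically independent residues are algebraically independent. Therefore the $\bar b_l$ generate a field of transcendence degree at most $N-1$ over $\FF_p$.

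By~\eqref{eq:theta}, all $NM$ elements $\theta_{il}$ then lie in a field of transcendence degree at most $N(M-1)+N-1<NM$. This contradicts their independence. Hence $|P_l(y^\star)|\le2^\tau r_l$ for all $l$, which proves Lemma~\ref{lem:transfer}.

\section{Proof of Corollary~\ref{cor}}
\label{app:cor}

Let $t^\star=\sC_\bG(\bl^\star)$. By linear programming duality, there is a distribution $(\mu_\Omega)$ on the cuts with $\sum_\Omega\mu_\Omega f^\Omega_\cS(\bG)\le t^\star$ whenever $|\cS|\le1$. Equality holds for $\cS=\varnothing$, because $\lambda^\star_\varnothing>0$. Let $\Phi(\cS)=\sum_\Omega\mu_\Omega f^\Omega_\cS(\bH)$. Then $|\Phi(\varnothing)-t^\star|\le\gamma_n$, and $\Phi(\{j\})\le t^\star+\gamma_n$ for every $j$.

The cut function of a Gaussian network with independent inputs is submodular~\cite{PE}. Apply this to the full-duplex network that keeps only the links from $\{s\}\cup\Omega$ to $\{d\}\cup\Omega^c$. Its cut $\{s\}\cup\cS$ has value $f^\Omega_\cS(\bH)$. So $\Phi$ is submodular, and for every state,
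\[
\Phi(\cS)\le\Phi(\varnothing)+\sum_{j\in\cS}\big(\Phi(\{j\})-\Phi(\varnothing)\big)\le t^\star+(2n+1)\gamma_n .
\]
Thus $\sC_\bH\le t^\star+(2n+1)\gamma_n$. Since $\sC_\bH(\bl^\star)\ge t^\star-\gamma_n$, the corollary follows.

\end{document}
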